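# Random Sparse Step-Frequency Radar Without a Grid: Sharp Pulse Counts for Target Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many pulses a random sparse step-frequency radar (RaSSteR) needs to identify $K$ targets of arbitrary range and velocity. The spark theorem of Mishra, Mulleti and Eldar gives $2K$ pulses under two approximations: the targets lie on a grid, and the carrier-Doppler cross term is dropped. We remove both. With probability one, however thin the transmit spectrum, every $K$-target scene is identifiable if and only if at least $4K$ pulses are sent. This follows from an exact formula for the spark of the continuous dictionary. Any one prescribed scene needs at most $2K+3$ pulses, and for $K\ge2$ almost every scene needs exactly $2K+1$. For the model without the cross term, each off-grid coordinate costs at most one additional pulse. This bound is attained, and it contains the original theorem.

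## I. Introduction

A step-frequency radar obtains high range resolution by changing the carrier of a narrowband pulse during a burst. The RaSSteR waveform [1] draws its $N$ carriers at random from a few subbands, in order to avoid interference and to separate range from Doppler. Its basic guarantee [1, Theorem 1] is that the measurement matrix of a $P\times Q$ range-Doppler grid has spark $N+1$ almost surely. Hence $N\ge 2K$ pulses distinguish any two $K$-target scenes on that grid.

Full spark on a grid does not show that range and Doppler have been separated. For coprime $P$ and $Q$, even the linear sweep gives a Vandermonde matrix with distinct nodes, and so has full spark. Yet it cannot tell a shift in range from an opposite shift in Doppler. To exclude such ambiguities one needs the spark of the continuous dictionary, which is the subject of this paper.

### A. Prior Art on Identifiability

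The on-grid spark theorem was first proved for a full band by Huang *et al.* [2], whose analysis also drops the cross term. Both [1] and [2] give coherence bounds for $\ell_1$ recovery as well. Much sharper $\ell_1$ results are now known for structured matrices [3], but these too concern finite dictionaries.

For continuous parameters, the closest results are dimension counts for analytic models [4]–[6]. With $D$ real parameters, $2D+1$ random samples separate all signals, and $D+1$ identify a prescribed one. Here $D=4K$. These theorems use one real equation per sample, and they would require random pulse times as well as random carriers. For designed sampling sets, $O(K\log K)$ Fourier coefficients determine any $K$ point masses in two dimensions [7], and $O(K)$ suffice for generic signals or adaptive sampling [8], [9]. Those sets use several carriers at one pulse time, which RaSSteR cannot do. Table I compares the guarantees.

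**Table I. Pulses that guarantee identification of $K$ targets**

| Result | Model | True scene | Rival scenes | Pulses |
|---|---|---|---|---|
| [1], [2] | narrowband | on grid | on grid | $2K$ |
| [4]–[6] | random times and carriers | every / prescribed | arbitrary | $8K+1$ / $4K+1$ |
| Theorem 2 | narrowband | on grid | arbitrary | $4K$ (sharp) |
| Theorem 2 | narrowband | every | arbitrary | $6K-2$ |
| Theorem 7 | wideband | every | arbitrary | $4K$ (sharp) |
| Theorem 7 | wideband | prescribed | arbitrary | $2K+3$ |
| Theorem 8 | both | almost every, $K\geq2$ | arbitrary | $2K+1$ (sharp) |

### B. Our Contributions

**1) Exact off-grid spark.** When the cross term is kept, some $s$ distinct target responses are linearly dependent exactly when $N\le s-1+2\lfloor s/2\rfloor$. This is our main result.

**2) Extension of the on-grid theorem.** When the cross term is dropped, any $s$ responses with $h$ off-grid coordinates are independent for $N\ge s+h$. The case $h=0$ is [1, Theorem 1].

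**3) About $N/2$ targets without a grid.** For almost every scene, removing the grid costs a single pulse. With the cross term kept, it costs at most three pulses for any prescribed scene.

The main difficulty is that the real and imaginary parts of an echo need not impose independent conditions. We control their dependence with Ax's theorem [10]. Combining that theorem with linear dimension over a field of generic multipliers is an idea of Bays, Kirby and Wilkie [11]. The link between common zeros and common factors of exponential sums is familiar from work on Shapiro's conjecture [12].

Section II gives the models, Section III reduces ambiguity to an identity between analytic functions, and Section IV proves the guarantees. We write $\mathrm j=\sqrt{-1}$, $\operatorname{td}$ for transcendence degree, and $\operatorname{Newt}$ for the Newton polytope. "Analytic" means real-analytic, possibly complex-valued.

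## II. Problem Formulation

### A. Operating Conditions

We use the stop-and-hop point-target setting of [1]. Pulse $n\in\{0,\dots,N-1\}$ is sent at time $nT$ on the carrier $f_n=f_c+d_n\Delta f$. We assume only that $(d_0,\dots,d_{N-1})$ has a density. This includes the hypothesis of [1, Theorem 1], that the $d_n$ are independent and uniform on a union of intervals.

### B. Receive Signal

A target of range $R$ and velocity $\nu$ returns a multiple of $e^{-\mathrm j4\pi f_n(R+\nu nT)/c}$. With $x_n=f_n/f_c$ and rescaled coordinates, this is the *wideband atom*
$$\big(e^{\mathrm jx_n(r+nv)}\big)_{n=0}^{N-1},\qquad (r,v)\in\mathbb R^2. \tag{1}$$
Dropping the term in $d_n\nu$ and putting $x_n=d_n$ gives the *narrowband atom*
$$\big(e^{\mathrm j(x_nr+nv)}\big)_{n=0}^{N-1},\qquad (r,v)\in\mathbb R\times\mathbb R/2\pi\mathbb Z. \tag{2}$$
The matrix $\mathbf A$ of [1] consists of the atoms (2) at the locations $(-2\pi p/P,-2\pi q/Q)$.

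Atoms are called distinct if their locations are distinct. A *$K$-target scene* is a set of $K$ distinct locations with reflectivities $\gamma_k\in\mathbb C\setminus\{0\}$. Its echo $\mathbf y\in\mathbb C^N$ is the corresponding combination of atoms. It is *identifiable* if no other scene of at most $K$ targets has the same echo.

## III. Target Recovery

Identifiability means that $\ell_0$ minimization over the continuous dictionary returns the true scene. Two scenes with the same echo give a linear relation among at most $2K$ atoms. Translating all locations multiplies the atoms by one invertible diagonal matrix, so any one atom of a relation can be moved to the origin.

**Lemma 1.** Let $\Phi$ be an analytic map on an open subset of $\mathbb R^{D}\times\mathbb R^{D'}$. Suppose the set of $\mathbf x$ for which $\Phi(\mathbf x,\omega)=0$ has a solution is not Lebesgue-null. Then there is an analytic solution $\omega(\mathbf x)$ on an open ball.

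*Proof.* The zero set is a countable union of analytic submanifolds [13]. By Sard's theorem, the projection of one of them to $\mathbb R^D$ is a submersion at some point. The implicit function theorem gives a local section. ∎

We use the lemma on the open set where the locations are distinct and the coefficients are nonzero. Thus a relation that occurs with positive probability persists analytically as $\mathbf x=(x_n)$ ranges over a ball $U\subset\mathbb R^N$.

## IV. Performance Analyses

### A. Narrowband Spark

Fix countable sets of grid ranges and grid velocities. A coordinate outside its set is *off-grid*.

**Theorem 2.** With probability one, any $s$ distinct narrowband atoms, $h$ of whose $2s$ coordinates are off-grid, are linearly independent whenever $N\ge s+h$.

*Proof.* Suppose not. Discarding atoms with zero coefficient only lowers $s+h$, and the on-grid coordinates have countably many possible values. Lemma 1 therefore gives analytic $\gamma_k,r_k,v_k$ on a ball $U$ that form a relation, with at most $h$ of the $r_k,v_k$ nonconstant.

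Group the atoms by their range function $R_i$, and shrink $U$ so that the $R_i$ are distinct at every point. The relation reads
$$\sum_i g_i(n)e^{\mathrm jR_ix_n}\equiv0,\qquad g_i(n)=\sum_{k\text{ in group }i}\gamma_ke^{\mathrm jnv_k}.$$
Let $\mathcal Y$ be the set of pulses $n$ for which some $g_i(n)\not\equiv0$.

Suppose group $i$ has $s_i$ atoms, of which $h_i$ have nonconstant velocity. Assign it a block $\mathcal W_i$ of $s_i+h_i$ consecutive pulses. If $R_i$ is nonconstant, assign it a second block $\mathcal W_i'$ of $s_i$ consecutive pulses. The total length is at most $s+h\le N$, so all blocks can be chosen disjoint.

By the Vandermonde determinant, each block of group $i$ contains an $n$ with $g_i(n)\not\equiv0$. In particular, each $\mathcal W_i'$ meets $\mathcal Y$. After shrinking $U$ and dividing the relation by a function, we may also assume that $g_1(n_0)\equiv1$ for some $n_0\in\mathcal W_1$.

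At a point of $U$, let $S$ be the complex span of all differentials $dg_i(n)$ and $dR_i$. The sequence
$$dg_i(n)=\sum_{k\text{ in group }i}(d\gamma_k+\mathrm jn\gamma_k\,dv_k)e^{\mathrm jnv_k}$$
satisfies a linear recurrence in $n$ of order $s_i+h_i$ with nonzero characteristic roots. All its terms are therefore spanned by those with $n\in\mathcal W_i\cap\mathcal Y$. Charge each nonzero $dR_i$ to a pulse of $\mathcal W_i'\cap\mathcal Y$. Since $dg_1(n_0)=0$, we obtain $\dim S\le|\mathcal Y|-1$.

Now fix $n\in\mathcal Y$ and put $G_l=\sum_ig_i(n)(\mathrm jR_i)^le^{\mathrm jR_ix_n}$. Then $G_0\equiv0$, but not every $G_l$ vanishes identically, because the $R_i$ are distinct. Choose $l$ with $G_l\equiv0$ and $G_{l+1}\not\equiv0$. Differentiating $G_l$ gives $G_{l+1}\,dx_n\in S$. At a generic point, $S$ thus contains $dx_n$ for every $n\in\mathcal Y$. This contradicts the bound on $\dim S$. ∎

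Taking $h=0$ recovers $\operatorname{Spark}(\mathbf A)=N+1$. Taking $s,h\le2K$ shows that $4K$ pulses identify every on-grid scene among arbitrary rivals. Moving one atom to a grid point gives $h\le 2s-2$, so $6K-2$ pulses identify every scene.

The count $4K$ cannot be lowered. Place targets at $(0,2\pi k/K)$ with reflectivities $e^{2\pi\mathrm jk/K}/K$, for $0\le k<K$. They lie on the grid of [1] when $K$ divides $Q$. Their echo is $1$ if $K\mid n+1$ and $0$ otherwise, so for $N<4K$ it is supported in $\{K-1,2K-1,3K-1\}$. Put
$$r=2\pi/(x_{K-1}-2x_{2K-1}+x_{3K-1}),$$
and choose $v,\varphi$ so that $rx_n+nv+\varphi$ vanishes at the first two of these pulses. It equals $2\pi$ at the third. Translating the scene by $(r,v)$ and multiplying it by $e^{\mathrm j\varphi}$ therefore preserves the echo. If $N<3K$, any $r\neq0$ will do.

### B. Wideband Spark

We first recall Ax's theorem in the form we need.

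**Lemma 3** (Ax [10, Theorem 3]). Let $y_1,\dots,y_\ell$ be real-valued analytic functions on a ball $U\subset\mathbb R^N$ that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb C(\mathbf x,y_1,\dots,y_\ell,e^{\mathrm jy_1},\dots,e^{\mathrm jy_\ell})$ has transcendence degree at least $\ell$ over $\mathbb C(\mathbf x)$.

*Proof.* Ax's theorem states that the $y_i$ and $e^{\mathrm jy_i}$ generate a field of transcendence degree at least $\ell+\varrho$ over $\mathbb C$, where $\varrho$ is the generic rank of $(\partial y_i/\partial x_n)$. Adjoin $N-\varrho$ coordinates whose differentials complete the span of the $dy_i$. Each is transcendental over the preceding field, since the differential of an algebraic element lies in the span of the differentials of the generators. The total degree over $\mathbb C$ is thus at least $\ell+N$. ∎

Let $0\le t<s$ and $s\ge2$. Call the indices $k\le t$ *free* and the others *fixed*, and put
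$$\beta=\begin{cases}\lfloor s/2\rfloor,&t=s-1,\\ \lfloor t/2\rfloor+1,&t<s-1.\end{cases}$$
Note that $\beta\ge1$ and $t\le2\beta$.

**Lemma 4.** Let $F=\sum_{k=1}^sa_kX^{p_k}$ be a Laurent polynomial over a field, with all $a_k\ne0$ and with possibly repeated $p_k\in\mathbb Z^\ell$. Let $\sigma$ be the dimension of the span of all the $p_k$ modulo the span of the fixed ones.

1. If $F=0$, then $\sigma\le\beta-1$.
2. If $F\ne0$ has a nonunit factor $H$ with $\operatorname{Newt}(H)$ centrally symmetric, then $\sigma\le\beta$.

*Proof.* In case 2, let $E\subset\mathbb R^\ell$ be spanned by the differences of the exponents of $H$. In case 1, let $E=0$. Partition the indices into classes according to the coset $p_k+E$. The part of $F$ belonging to a class is a multiple of $H$ in case 2 and is zero in case 1. Hence no class is a singleton.

Let $\pi$ be the quotient map by the span of the fixed $p_k$, let $e=\dim\pi E$, and let $b$ be the number of classes with no fixed index. Then $\sigma\le e+b$.

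Suppose $e=0$. We have $t\ge2b$. If $t=s-1$, then $t\ge2b+1$, because the class of the only fixed index contains a free one. Thus $\sigma\le\beta-1$. This covers case 1.

Suppose $e\ge1$, and choose a class whose part of $F$ is nonzero. The image of its Newton polytope under $\pi$ has $\pi\operatorname{Newt}(H)$ as a Minkowski summand. A centrally symmetric $e$-dimensional polytope has at least $2e$ vertices, and a Minkowski sum has at least as many vertices as each summand. So $\pi p_k$ takes at least $2e$ values on this class.

If the class contains a fixed index, it has at least $2e-1$ free ones, and $t\ge2e+2b-1$. Otherwise it is one of the $b$ classes, and $t\ge 2e+2(b-1)$, with one further free index when $t=s-1$. In every case $e+b\le\beta$. ∎

The next facts are classical in discrete tomography (cf. [14]).

**Lemma 5.** Take $s$ distinct points $(r_k,v_k)\in\mathbb R^2$ and a finite set $\mathcal Z$ of integers. Let $V\subset\mathbb C^s$ consist of the weights that sum to zero on every line $r+nv=\text{const}$ with $n\in\mathcal Z$.

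1. The vectors of $V$ supported in a set $\mathcal J$ form a space of dimension at most $\max(|\mathcal J|-|\mathcal Z|,0)$.
2. If some vector of $V$ has no zero entry, then $|\mathcal Z|\le s/2$.

*Proof.* Weights in $V$ annihilate $(r+nv)^i$ for all $n\in\mathcal Z$ and $i\geq0$. For $i<|\mathcal Z|$, these powers span the forms of degree $i$. Hence the weights annihilate the first $|\mathcal Z|$ powers of a linear form that separates the points. The resulting Vandermonde system has rank $\min(|\mathcal J|,|\mathcal Z|)$ on $\mathcal J$, which proves 1.

In 2, each of the lines that contains one point contains at least two. This settles $|\mathcal Z|\le1$. For $|\mathcal Z|\ge2$, the convex hull is a polygon with two edges in each of $|\mathcal Z|$ directions, so it has at least $2|\mathcal Z|$ vertices. ∎

Now consider an analytic relation on a ball $U$,
$$\sum_{k=1}^s\gamma_ke^{\mathrm jx_nu_{kn}}\equiv0\quad(0\le n<N),\qquad u_{kn}=r_k+nv_k, \tag{3}$$
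in which no $\gamma_k$ vanishes and $(r_k,v_k)$ is constant for every fixed $k$. Call pulse $n$ *blind* if $\sum_{k:\,u_{kn}\equiv u}\gamma_k\equiv0$ for every function $u$.

**Lemma 6.** Let $\mathcal Z$ be the set of blind pulses, and let $m=\operatorname{td}\,\mathbb C(\gamma_1,\dots,\gamma_s)/\mathbb C$. Then $N\le|\mathcal Z|+m+2\beta$.

*Proof.* We work in the fraction field of the analytic functions on $U$.

*Step 1: a polynomial for each pulse.* For $-1\le n<N$, define
$$L_n=\mathbb R+\operatorname{span}_{\mathbb Q}\{x_iu_{ki}:0\le i\le n,\ 1\le k\le s\}.$$
Let $\mathbb K_n$ be the field generated over $\mathbb C(\mathbf x)$ by all $r_k,v_k,\gamma_k,\bar\gamma_k$ and all $e^{\mathrm jw}$ with $w\in L_n$. It is closed under conjugation.

Put $\ell_n=\dim_{\mathbb Q}L_n/L_{n-1}$. The classes of the $x_nu_{kn}$ generate a free abelian group of rank $\ell_n$ in this quotient. Choose $y_1,\dots,y_{\ell_n}\in L_n$ representing a basis of that group, and write
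$$x_nu_{kn}=p_k\cdot y+w_k,\qquad p_k\in\mathbb Z^{\ell_n},\quad w_k\in L_{n-1}.$$
By (3) and its conjugate, the Laurent polynomials
$$F_n=\sum_k\gamma_ke^{\mathrm jw_k}X^{p_k},\qquad F_n^*=\sum_k\bar\gamma_ke^{-\mathrm jw_k}X^{-p_k}$$
over $\mathbb K_{n-1}$ both vanish at $X=(e^{\mathrm jy_i})_i$. Define
$$\kappa_n=\begin{cases}0,&F_n=0,\\ 1,&F_n\ne0\text{ and }F_n,F_n^*\text{ have a nonunit common factor},\\ 2,&\text{otherwise}.\end{cases}$$
Call the pulse *special* if $\kappa_n\le1$.

Let $\sigma_n$ be the number $\sigma$ of Lemma 4 for $F_n$. Conjugating the coefficients and inverting $X$ is a ring involution that exchanges $F_n$ and $F_n^*$. It preserves their greatest common divisor up to a unit, so that divisor has a centrally symmetric Newton polytope. Lemma 4 gives
$$\sigma_n\le\beta-1+\kappa_n\qquad\text{for every special pulse.} \tag{4}$$

*Step 2: two transcendence counts.* Put $\mathbb F_n=\mathbb C(x_0,\dots,x_n)$, with $\mathbb F_{-1}=\mathbb C$. Let $W_n$ be the $\mathbb F_n$-span of $1$ and all $r_k,v_k$, and put $\delta_n=\dim_{\mathbb F_n}W_n-1$. Then $L_n\subset W_n$ and
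$$2t\ge\delta_{-1}\ge\delta_0\ge\dots\ge\delta_{N-1}=:\delta.$$
Moreover, $\operatorname{td}\,\mathbb K_{-1}/\mathbb C(\mathbf x)\le\delta+2m$.

The field $\mathbb K_n$ is algebraic over $\mathbb K_{n-1}(e^{\mathrm jy_1},\dots,e^{\mathrm jy_{\ell_n}})$. The prime ideal of relations among these generators has height at least $\kappa_n$, because a height-one prime of a Laurent polynomial ring is principal. Hence $\operatorname{td}\,\mathbb K_n/\mathbb K_{n-1}\le\ell_n-\kappa_n$. On the other hand, Lemma 3 gives $\operatorname{td}\,\mathbb K_{N-1}/\mathbb C(\mathbf x)\ge\sum_n\ell_n$. Therefore
$$\sum_n\kappa_n\le\delta+2m. \tag{5}$$
Repeating the count without the generators $\bar\gamma_k$, and using only the equations $F_n=0$, gives
$$|\{n:\kappa_n\ge1\}|\le\delta+m. \tag{6}$$

*Step 3: bounds on $\delta$.* We claim that, for $n<n'$,
$$\delta_n\le t+\sigma_n,\qquad \delta_{n'}\le\sigma_n+\sigma_{n'}. \tag{7}$$
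Consider the surjection $\mathbb F_n^{2t}\to W_n/\mathbb F_n$ that sends $(a,b)$ to $\sum_{k\le t}(a_kr_k+b_kv_k)$. By the definition of $\sigma_n$, there are $t-\sigma_n$ independent vectors $q\in\mathbb Q^t$ with
$$x_n\sum_{k\le t}q_ku_{kn}\in L_{n-1}+\mathbb Rx_n.$$
Each gives a kernel vector of the form
$$x_n(q,nq)+\sum_{i<n}x_i(q^{(i)},iq^{(i)}),\qquad q^{(i)}\in\mathbb Q^t.$$
These vectors are independent, as one sees by setting $x_n=1$ and all other $x_i=0$. This proves the first bound.

For the second, take the kernel vectors of both pulses over $\mathbb F_{n'}$. Set $x_n=x_{n'}=1$ and all other $x_i=0$. The first family is then independent inside the subspace $\{(a,na)\}$. The second is independent modulo that subspace, since $n'\neq n$. Specialization cannot increase rank, so the kernel has dimension at least $2t-\sigma_n-\sigma_{n'}$. This proves (7).

We also claim that
$$\delta_n\le\delta_{n-1}-1\qquad\text{if }\kappa_n=0\text{ and }n\notin\mathcal Z. \tag{8}$$
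If $p_k=p_l$ held only when $u_{kn}\equiv u_{ln}$, then $F_n=0$ would make the pulse blind. So some $w=u_{kn}-u_{ln}\not\equiv0$ satisfies $x_nw\in L_{n-1}$. Both $w$ and $x_nw$ then lie in $W_{n-1}$. If an $\mathbb F_{n-1}$-basis of $W_{n-1}$ stayed independent over $\mathbb F_n$, comparing their expansions would give $x_n\in\mathbb F_{n-1}$. This is false, which proves (8).

*Step 4: conclusion.* If no pulse is special, (5) gives $N\le m+t\le m+2\beta$.

If exactly one pulse $n$ is special, then (4), (5) and (7) give
$$2(N-1)+\kappa_n\le t+\beta-1+\kappa_n+2m.$$
Hence $2N\le2m+3\beta+1\le2m+4\beta$.

Otherwise let $n<n'$ be the first two special pulses, and let $\epsilon$ of them have $\kappa=0$. Let $\mu$ count the later pulses that have $\kappa=0$ and are not blind. By (4), (7) and (8), $\delta\le2\beta-\epsilon-\mu$. At most $|\mathcal Z|+\epsilon+\mu$ pulses have $\kappa=0$. So (6) gives
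$$N-|\mathcal Z|-\epsilon-\mu\le2\beta-\epsilon-\mu+m,$$
as required. ∎

**Theorem 7.** Consider the wideband model.

1. With probability one, for every $s\ge2$, there exist $s$ distinct linearly dependent atoms if and only if
$$N\le s-1+2\lfloor s/2\rfloor. \tag{9}$$
In particular, all $K$-target scenes are identifiable if and only if $N\ge4K$.
2. Any prescribed $K$-target scene is identifiable with probability one if $N\ge2K+3$.

*Proof. Dependence implies (9).* The right side of (9) increases with $s$, so we may assume that all coefficients are nonzero. Normalize $\gamma_s=1$ and $(r_s,v_s)=(0,0)$. If such relations exist for a non-null set of carriers, Lemma 1 gives (3) with $t=s-1$.

Evaluate the locations at a point of $U$ where distinct functions $u_{kn}$ take distinct values. Form the space $V$ of Lemma 5 from these locations and the blind pulses. For every $\mathbf x\in U$, the coefficient vector lies in the affine space $V\cap\{\gamma_s=1\}$, whose dimension is at most $s-|\mathcal Z|-1$. Thus $m+|\mathcal Z|\le s-1$, and Lemma 6 gives (9).

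*Prescribed scenes.* Subtract a rival from the prescribed scene, merge equal locations and discard zero coefficients. This leaves $s\le2K$ atoms, of which $t\le K$ are not at prescribed locations. We have $t<s$, since a rival that cancels all $K$ prescribed targets equals the scene. There are finitely many merging patterns. So if a rival exists with positive probability, Lemma 1 gives (3) for one pattern.

Only the coefficients at the rival's locations can vary, and there are at most $K$ of these. Lemma 5 gives $|\mathcal Z|\le K$ and confines the coefficient vector to an affine space of dimension at most $K-|\mathcal Z|$. Lemma 6 now yields $N\le K+2\lfloor K/2\rfloor+2\le2K+2$. This proves part 2.

*Condition (9) implies dependence.* By appending independent carriers, we may assume equality in (9). Put $k=\lfloor s/2\rfloor$. Let $\eta=0$ for even $s$ and $\eta=1/2$ for odd $s$, so that $N=4k-1$ or $N=4k$, respectively. Almost surely, the $x_n$ are rationally independent and any three of the vectors $\mathbf z_n=(1,x_n,nx_n)$ are independent.

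For $\Psi\in\mathbb R^{N\times k}$, define $T_\Psi:\mathbb R^{4k}\to\mathbb R^N$ by
$$T_\Psi(\alpha,\varphi,r,v)_n=\sum_{i=1}^k(1+\alpha_i)\sin\big(\Psi_{ni}+\varphi_i+x_n(r_i+nv_i)\big)-\eta.$$
Take each row of $\Psi$ in $\mathcal H=\{\psi:\sum_i\sin\psi_i=\eta\}$, so that $T_\Psi(0)=0$. If row $n$ of $\Psi$ is $\psi$, then row $n$ of the Jacobian at $0$ is $(\sin\psi,\ \cos\psi\otimes\mathbf z_n)$.

Let $S_n$ be the span of these vectors over $\psi\in\mathcal H$. Replacing $\psi_i$ by $\pi-\psi_i$ and subtracting shows that $(0,\mathbf e_i\otimes\mathbf z_n)\in S_n$. Hence $S_n$ also contains every $(a,0)$ with $a\in[-1,1]^k$ and $\sum_i a_i=\eta$. The latter vectors span a space of dimension $N-3k$.

Assign three pulses to each $i$, and assign the other $N-3k$ pulses to a basis of that space. This selects one vector from each $S_n$, and the $N$ selected vectors are independent. By multilinearity of the minors, some $\Psi$ with rows in $\mathcal H$ gives a Jacobian of rank $N$.

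By the implicit function theorem, for every $\Psi'$ near $\Psi$ the map $T_{\Psi'}$ has a zero whose entries are smaller than $1/4$ in modulus. By Kronecker's theorem, we can choose $R_1\ge1$ and $R_{i+1}\ge R_i+1$ so that $(R_ix_n)_{n,i}$ is such a $\Psi'$ modulo $2\pi$. Expanding the sines gives a relation among the atoms at $\pm(R_i+r_i,v_i)$, together with the origin when $s$ is odd. These $s$ atoms are distinct, and all coefficients are nonzero. For $s=2K$, the relation splits into two $K$-target scenes with the same echo. ∎

Theorem 7 also controls grid refinement. Fix a compact field of view and a minimum separation, and let $N\ge4K$. By compactness, almost surely the smallest singular value of any $2K$ separated atoms has a positive lower bound that does not depend on $P$ or $Q$.

### C. Typical Scenes

The final result uses a tangent-space argument in the spirit of Terracini's lemma.

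**Theorem 8.** Let $K\ge2$. In either model, with probability one, Lebesgue-almost every $K$-target scene is identifiable if $N\ge2K+1$, and almost none is if $N\le2K$.

*Proof.* Write $\gamma_k=e^{\alpha_k+\mathrm j\varphi_k}$ and collect the scene parameters in $\theta\in\mathbb R^{4K}$. By Fubini's theorem, it suffices to argue for almost every $(\mathbf x,\theta)$.

We first show that, on any $2K$ pulses, the real Jacobian of $\theta\mapsto\mathbf y$ is invertible almost everywhere. Put $\tau_n=nx_n$ in model (1) and $\tau_n=n$ in model (2). If $z_{kn}$ is the contribution of target $k$ to $y_n$, then
$$dy_n=\sum_kz_{kn}\lambda_{kn},\qquad\lambda_{kn}=d\alpha_k+\mathrm j(d\varphi_k+x_n\,dr_k+\tau_n\,dv_k).$$
The determinant is a nonzero constant multiple of $\bigwedge_n(dy_n\wedge d\bar y_n)$. For $|z_{kn}|=1$, regard this as a trigonometric polynomial in independent variables $z_{kn}$.

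Assign each ordered pair $(k,k+1\bmod K)$ to two pulses, and let $(k_n,l_n)$ be the pair of pulse $n$. Since $k_n\ne l_n$, the coefficient of $\prod_nz_{k_nn}\bar z_{l_nn}$ is $\bigwedge_n(\lambda_{k_nn}\wedge\bar\lambda_{l_nn})$. Target $k$ contributes four forms $\lambda_{ka},\lambda_{kb},\bar\lambda_{kc},\bar\lambda_{kd}$, from four distinct pulses. They are independent when $(x_a-x_b,\tau_a-\tau_b)$ and $(x_c-x_d,\tau_c-\tau_d)$ are not parallel, which holds for almost every $\mathbf x$.

So the trigonometric polynomial is nonzero. By Kronecker's theorem, varying the ranges makes $(z_{kn})$ dense in the torus. The determinant is therefore a nonzero analytic function of $(\mathbf x,\theta)$, as claimed.

Let $N\ge2K+1$, and suppose that a non-null set of $(\mathbf x,\theta)$ has a rival. Lemma 1 gives an analytic rival $\zeta(\mathbf x,\theta)$ on a ball, which we shrink so that all the above Jacobians are invertible. Omit pulse $n$ from the identity
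$$\mathbf y(\mathbf x,\theta)=\mathbf y(\mathbf x,\zeta(\mathbf x,\theta)).$$
Differentiating in $\theta$ shows that the Jacobian of the remaining echoes at $\zeta$ has rank at least $4K$. It is therefore injective. Those echoes do not involve $x_n$ explicitly, so differentiating in $x_n$ gives $\partial\zeta/\partial x_n=0$.

This holds for every $n$. Hence two fixed, different scenes have equal echoes for an open set of carriers, and their difference has at most $2K$ atoms. We now use the linear independence of exponentials in each $x_n$. In model (2), it makes all the sums $g_i(n)$ in the proof of Theorem 2 vanish, contradicting the Vandermonde determinant. In model (1), it makes all $N$ pulses blind, contradicting Lemma 5.

For the converse, append pulses so that $N=2K$, and take $(\mathbf x,\theta)$ with invertible Jacobian. There is a sequence $R\to\infty$ along which $e^{\mathrm jRx_n}\to1$ for all $n$. For large such $R$, the inverse function theorem gives $\theta'$ near $\theta$ with $y_n(\theta')=e^{-\mathrm jRx_n}y_n(\theta)$. Adding $R$ to every range of $\theta'$ produces a different scene with the same echo as $\theta$. ∎

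## V. Summary

We extended the RaSSteR spark guarantee from a grid to the whole range-velocity plane. With the cross term kept, the threshold for identifying every scene is exactly $4K$ pulses. For almost every scene with $K\geq2$, it is exactly $2K+1$ in both models. Neither count depends on which subbands are available.

Like the original theorem, these are noiseless uniqueness results for continuously distributed carriers, and they do not provide an efficient decoder. The converses in Theorems 7 and 8 allow arbitrarily distant targets, so a small field of view might need fewer pulses. For the narrowband model with both scenes off the grid, we have shown only that the threshold lies between $4K$ and $6K-2$.
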